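# TIGHT QUERY BOUNDS FOR THE COST OF A RANDOM TREE WITH KNOWN, BOUNDED OFFSPRING LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaisman and Kroese analysed the Stochastic Enumeration (SE) estimator on supercritical Galton–Watson trees of height $h$, using a budget for which one run visits order $h^2\ln h$ nodes. We determine how many nodes have to be visited to estimate the total cost of such a tree. Let the offspring law be fixed, bounded, non-constant, supercritical and known. Let the node costs be arbitrary numbers in $[1,2]$, and let $\varepsilon$ lie between $e^{-\gamma h}$ and a small constant, where $\gamma>0$ depends on the law. Then $\Theta(\varepsilon^{-2}h\ln(h/\varepsilon))$ expected local queries are necessary and sufficient for relative error $\varepsilon$ on almost all trees. The lower bound holds for every adaptive randomized algorithm, and a slightly biased variant of SE attains it. We also construct a set that contains almost all nodes of a typical surviving tree, but that an algorithm making $\gamma h\ln h$ queries almost never reaches.

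**Key words.** Randomized algorithms, query complexity, branching processes, stochastic enumeration.

**AMS subject classifications.** 68W20, 68Q17, 60J80, 65C05.

## 1. Introduction.

Suppose that each node $v$ of a large rooted tree carries a cost $c(v)$, and that the tree can only be inspected by moving from a node to its successors. We ask how many nodes must be inspected to estimate $\sum_v c(v)$.

Knuth [9] obtained an unbiased estimate from one random path, but its variance can be exponential in the height $h$. The Stochastic Enumeration (SE) method of Rubinstein [13] keeps up to $B$ nodes in each level instead of one; see [8] for an importance sampling version. Vaisman and Kroese [17] showed that on supercritical random trees a budget $B$ of order $h\ln h$ gives a fully polynomial randomized approximation scheme (FPRAS) for almost all instances. Their result is stated for unit costs. It extends to costs in $[1,2]$, because the estimator is then at most twice the unit-cost one. A single run with this budget visits order $h^2\ln h$ nodes, whereas reaching the last level takes only $h$ steps.

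For worst-case trees, exponentially many queries are needed, as shown by Stockmeyer [14]. For stable particle systems the relative variance is $O(h/B)$ [3], which leads to quadratic work. Golowich et al. [5] recently proved that, on suitable instances, particle filters without lookahead need $\Omega(\ln h/\ln\ln h)$ particles.

The closest work on random instances concerns branching random walks. Pemantle [12] proved query lower bounds for finding nearly optimal paths. Ho and Maillard [6] sample high-temperature Gibbs measures in linear time, with a relative entropy error that is a small multiple of $h$. Lee and Wu [10] achieve small total variation error in polynomial time for the continuous random energy model. None of these works gives a near-linear algorithm, or a superlinear lower bound for unrestricted algorithms, for the cost of a random tree.

We prove both, for every fixed offspring law that is bounded, non-constant and has mean $\mu>1$.

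- Every scheme that handles all costs in $[1,2]$ on almost all trees needs $\Omega(\varepsilon^{-2}h\ln(h/\varepsilon))$ expected queries, for $e^{-\gamma h}\le\varepsilon\le1/120$ (Theorem 4.3).
- If $\mu$ is known, a variant of SE achieves this order. For the mean cost per node and a fixed fraction of exceptional trees, it needs only an upper bound on the degrees and a lower bound $\mu_0>1$ on $\mu$ (Theorem 3.1).
- Order $h\ln h$ queries are needed even to reach a certain set that contains almost all nodes (Theorem 4.4).

Two restrictions should be noted. The lower bound uses non-constant costs, since for unit costs and known $\mu$ one can extrapolate from the first few levels. Also, our estimator of the total cost uses the value of $\mu$ and has a small bias, while SE does not need this value and is unbiased. Remark 4.1 explains why the bias is needed.

The lower bound combines size-biasing [11] with the two-point method of statistics [15]. The algorithm selects between whole populations, as island particle methods do [18]. It has to remove the bias caused by population control, a problem familiar from diffusion Monte Carlo, where recent normalizations are undone by reweighting [16]. We instead use a linear selection rule between populations that separated many levels earlier.

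Section 2 gives the model, the main theorem and the algorithms. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 lists some remaining questions, and the Appendix contains three elementary lemmas.

## 2. Estimating the total cost of a random tree.

Fix a probability vector $\mathbf p=(p_0,\dots,p_k)$ with mean $\mu>1$ and variance $\sigma^2>0$. In the random tree $T$, each node $v$ in levels $0,\dots,h-1$ independently has $d(v)$ successors, with law $\mathbf p$. This is the family $\mathcal F^h_{\mathbf p}$ of [17]. Nodes are named by their paths from the root.

Write $\mathcal V$ for the node set, $S(v)$ for the set of successors of $v$, and $\mathcal V_t$ for level $t$. Put $|T|=|\mathcal V|$, $R_t=|\mathcal V_t|$ and $\nu_t=1+\mu+\dots+\mu^t$. With $\kappa=\sigma^2/(\mu^2-\mu)$, the standard variance formula [1] and Minkowski's inequality give

$$\operatorname{Var}\Big(\frac{R_t}{\mu^t}\Big)\le\kappa,\qquad \operatorname{Var}\Big(\frac{R_0+\dots+R_t}{\nu_t}\Big)\le\kappa.\tag{2.1}$$

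The *total cost* is $\operatorname{Cost}(T)=\sum_{v\in\mathcal V}c(v)$, and the *mean cost* is $\operatorname{Cost}(T)/|T|$. The letters $K$ and $\gamma$ denote positive constants that depend only on $\mathbf p$ and may change from line to line.

**DEFINITION 2.1 (Schemes and their effort).** *A query at $v$ returns $c(v)$ and $S(v)$. A node other than the root may be queried only after its parent. Let $Q$ be the number of nodes queried.*

*A randomized algorithm is an $(\varepsilon,\delta)$-scheme for the total (or mean) cost if there is a set of trees of probability at least $1-\delta$ with the following property. For every tree in the set and every $c:\mathcal V\to[1,2]$, the output has relative error at most $\varepsilon$ with probability at least $3/4$. The effort of the scheme is $\mathbb E\big(\sup_c\mathbb E(Q\mid T,c)\big)$.*

**THEOREM 2.2 (Optimal effort).** *There are positive constants $K,\gamma,\delta_0,h_0$, depending only on $\mathbf p$, such that the following holds whenever*

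$$h\ge h_0,\qquad e^{-\gamma h}\le\varepsilon\le 1/120,\qquad Kh^{-1/2}\le\delta\le\delta_0 .$$

*Among algorithms that know $\mathbf p$, the least effort of an $(\varepsilon,\delta)$-scheme lies between $\gamma\,\varepsilon^{-2}h\ln(h/\varepsilon)$ and $K\varepsilon^{-2}h\ln(h/\varepsilon)$. This is true for both the total cost and the mean cost.*

The theorem follows from Theorems 3.1 and 4.3. We now describe the scheme that attains it.

As in [17], a *hyper node* $\mathbf v$ is a set of nodes in one level, and $S(\mathbf v)$ is the set of all their successors. Let $U_{\mathbf v}$ be the uniform probability measure on $\mathbf v$. Fix $\mu_0\in(1,\mu]$ and put $\lambda=(1+\mu_0)/2$. The algorithms use an integer $\ell$, which will be of order $\ln(h/\varepsilon)$, and a value $\hat\mu>1$ for the offspring mean. Set

$$J=\lceil\log_{16}\ell\rceil,\qquad g_j=\frac{1-2^{-j}}8\quad(0\le j\le J),\qquad g_{J+1}=\frac14 .$$

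The first algorithm runs SE for at most $\ell$ levels. It raises the budget whenever its normalized weight moves away from one.

**Algorithm 2.1: Guarded SE**

*Input:* A hyper node $\mathbf v$ with $|\mathbf v|=\ell$, and a depth $1\le r\le\ell$.
*Output:* A hyper node $\mathbf w$ lying $r$ levels below $\mathbf v$ and a weight $M$, or failure.

1. **(Initialization):** Set $t\leftarrow0$, $\mathbf X_0=\mathbf v$ and $M_0=1$.
2. **(Expand):** Query the nodes of $\mathbf X_t$ and set $M_{t+1}=M_t|S(\mathbf X_t)|/(\hat\mu|\mathbf X_t|)$.
3. **(Failure?):** If $|S(\mathbf X_t)|<\lambda|\mathbf X_t|$ or $|M_{t+1}-1|\ge1/4$, stop with failure.
4. **(Advance):** Let $j\le J$ be the largest index with $\max_{i\le t+1}|M_i-1|\ge g_j$. Let $\mathbf X_{t+1}$ be a uniform subset of $S(\mathbf X_t)$ of size $\min\{|S(\mathbf X_t)|,\,2\ell\,16^j\}$. Increase $t$ by one. If $t<r$, go to Step 2.
5. **(Output):** Return $M=M_r$ and a uniform subset $\mathbf w$ of $\mathbf X_r$ of size $\min\{|\mathbf X_r|,2\ell\}$.

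If $r=\ell$ and $\lambda^\ell\ge2$, a successful run has $|\mathbf w|=2\ell$. The second algorithm chains such runs together.

**Algorithm 2.2: Paired SE**

*Input:* A level $\mathcal V_s$ with $R_s\ge4\ell$, and a target level $t\ge s$.
*Output:* A node $Y\in\mathcal V_t$, or failure.

1. **(Initialization):** Choose disjoint sets $\mathbf v_1,\mathbf v_2\subseteq\mathcal V_s$ of size $2\ell$ uniformly. Set $x_1=x_2=1/2$.
2. **(Target reached?):** If the current level is $t$, return $Y$ drawn from $x_1U_{\mathbf v_1}+x_2U_{\mathbf v_2}$. Otherwise let $r$ be the smaller of $\ell$ and the number of levels remaining.
3. **(Split):** Divide each $\mathbf v_a$ into its lexicographic halves $\mathbf v_{a1},\mathbf v_{a2}$. Run Algorithm 2.1 with depth $r$ independently on the four halves, obtaining $(\mathbf w_{ab},M_{ab})$. If any run fails, stop with failure.
4. **(Select):** With $\bar a=3-a$ and $\bar M_a=(M_{a1}+M_{a2})/2$, choose $a\in\{1,2\}$ with probability
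$$P_a=x_a\bar M_a-x_{\bar a}(\bar M_{\bar a}-1).\tag{2.2}$$
For $b=1,2$, set $\mathbf v_b\leftarrow\mathbf w_{ab}$ and $x_b\leftarrow M_{ab}/(2\bar M_a)$. Go to Step 2.

Every returned weight is in $[3/4,5/4]$, so $x_1,x_2\in[3/8,5/8]$ at all times. Hence $P_a\ge\frac38\cdot\frac34-\frac58\cdot\frac14=\frac18$. Also $P_1+P_2=x_1+x_2=1$.

**REMARK 2.1 (The selection rule).** One would like to choose $a$ with probability $x_a\bar M_a$, but these numbers need not sum to one. Dividing by their sum penalizes a population for its own growth. In (2.2), the correction to $x_a\bar M_a$ involves only the growth of the other population. That population has already spent $\ell$ levels spreading over exponentially many possible positions. We will show that the correction therefore averages to almost zero even when the tree is held fixed.

**Algorithm 2.3: Cost estimator**

*Input:* Integers $\ell,L,N$, and optionally $\mu$.
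*Output:* Estimates of the mean and total cost.

1. **(Full enumeration):** Query whole levels in order until a level with at least $L$ nodes has been queried, and call this level $s-1$. If the tree is exhausted in the process, return the exact answers. Otherwise, if $R_s<\lambda R_{s-1}$, give up.
2. **(Level weights):** Set $\hat\mu=\mu$ if $\mu$ is supplied, and $\hat\mu=R_s/R_{s-1}$ if not. Give level $t$ the weight $R_t$ for $t<s$, and $R_s\hat\mu^{t-s}$ for $s\le t\le h$. Let $\hat\nu$ be the sum of the weights.
3. **(Sample):** Independently for $i=1,\dots,N$, choose a level $t$ in proportion to its weight. Draw $Y_i$ uniformly from $\mathcal V_t$ if $t<s$, and by Algorithm 2.2 otherwise.
4. **(Output):** Let $\bar c=N^{-1}\sum_i c(Y_i)$, counting a failure as cost zero. Return $\bar c$ for the mean cost and $\hat\nu\bar c$ for the total cost.

## 3. Analysis.

In this section, all constants depend only on $k$ and $\mu_0$.

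**THEOREM 3.1 (Upper bound).** *There are constants $K_1,K,h_0$ such that the following holds for $h\ge h_0$, $0<\varepsilon<1$ and $A\ge1$. Run Algorithm 2.3 with*

$$\ell=\lceil K_1\ln(h/\varepsilon)\rceil,\qquad L=\lceil Ah\ell/\varepsilon^2\rceil,\qquad N=\lceil64/\varepsilon^2\rceil .$$

*Its effort is at most $KA\,\varepsilon^{-2}h\ln(h/\varepsilon)$. Moreover:*

1. *If $\mu$ is supplied, it is an $(\varepsilon,Kh^{-1/2})$-scheme for both the total and the mean cost.*
2. *If $\mu$ is not supplied, it is an $(\varepsilon,K(h^{-1/2}+A^{-1/2}))$-scheme for the mean cost.*

The proof uses one lemma for each of the two subroutines. For a signed measure $\omega$ on nodes, let $\|\omega\|=\sum_v|\omega(v)|$. If $\omega$ is supported on $\mathcal V_t$, let $\omega G^r$ be the measure on $\mathcal V_{t+r}$ that gives mass $\mu^{-r}\omega(u)$ to each descendant of $u$ in that level. If $\omega$ is determined by levels $0,\dots,t$ and by the algorithm's coins, the branching property gives

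$$\mathbb E\|\omega G^r\|=\mathbb E\|\omega\|.\tag{3.1}$$

In both lemmas we condition on the tree down to the starting level and regard $\hat\mu$ as fixed. We assume that $\ell$ exceeds a sufficiently large constant and that

$$\beta:=|\mu/\hat\mu-1|\le\ell^{-3/2}.\tag{3.2}$$

Then $\Gamma_r:=(\hat\mu/\mu)^r$ satisfies $|\Gamma_r-1|\le2r\beta\le2\ell^{-1/2}$ for $r\le\ell$. When $\mu$ is supplied, $\beta=0$ and $\Gamma_r=1$.

**LEMMA 3.2 (Guarded SE).** *For a run of Algorithm 2.1, let $\eta=\Gamma_rM\,U_{\mathbf w}$, with $\eta=0$ on failure.*

*(a) The failure probability is at most $Ke^{-\gamma\ell}$.*

*(b) The expected number of queries is at most $Kr\ell$.*

*(c) We have $\mathbb E(\eta\mid T)\le U_{\mathbf v}G^r$ at every node, and $\mathbb E\|U_{\mathbf v}G^r-\mathbb E(\eta\mid T)\|\le Ke^{-\gamma\ell}$.*

*Proof.* While the run continues, $|\mathbf X_t|\ge\ell$ and $M_t\le5/4$. Write

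$$M_{t+1}-M_t=I_t+M_t\Big(\frac\mu{\hat\mu}-1\Big),\qquad I_t=\frac{M_t}{\hat\mu|\mathbf X_t|}\sum_{v\in\mathbf X_t}(d(v)-\mu).$$

After the run stops, freeze $M_t$ and set $I_t=0$. By (3.2), the absolute values of the drift terms $M_t(\mu/\hat\mu-1)$ over the run sum to at most $\frac54\ell^{-1/2}$. Given the history up to the choice of $\mathbf X_t$, Hoeffding's lemma [7] gives

$$\mathbb E(e^{yI_t}\mid\text{history})\le\exp\Big(\frac{y^2k^2}{2|\mathbf X_t|}\Big),\qquad y\in\mathbb R.\tag{3.3}$$

Let $\tau_j$ be the first time at which $|M_t-1|\ge g_j$, and let $z_j=g_{j+1}-g_j$. For $j<J$ we have $z_j=2^{-j}/16\ge\ell^{-1/4}/16$, while $z_J\ge1/8$. The total drift is therefore at most $z_j/3$. Consequently, $\tau_{j+1}<\infty$ implies one of two events:

- some $|I_t|$ is at least $z_j/3$, which covers a large overshoot at time $\tau_j$;
- some partial sum of the $I_t$, starting at $t=\tau_j$, has absolute value at least $z_j/3$.

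Steps 3 and 4 ensure that $|\mathbf X_{\tau_j+i}|\ge\min\{\ell\lambda^i,2\ell16^j\}$ while the run continues. As $16^j\le16\ell$, summing over the remaining expansions gives

$$\sum_{t\ge\tau_j}\frac1{|\mathbf X_t|}\le\frac{\lambda}{(\lambda-1)\ell}+\frac1{2\cdot16^j}\le K16^{-j}.$$

Applying (3.3) and Lemma A.1 to the two events, we obtain

$$\mathbb P(\tau_{j+1}<\infty)\le2\ell\,e^{-\gamma z_j^2\ell}+2e^{-\gamma z_j^216^j},\qquad 0\le j\le J.\tag{3.4}$$

For $j=J$ this is at most $Ke^{-\gamma\ell}$. By Hoeffding's inequality, the other cause of failure has probability at most $\ell e^{-2\ell(\mu-\lambda)^2/k^2}$. This proves (a).

For $j<J$, the bound (3.4) is at most $2\ell e^{-\gamma\sqrt\ell}+2e^{-\gamma4^j}$. The expected number of queries is thus at most

$$2r\ell\Big(1+\sum_{j<J}16^{j+1}\big(2\ell e^{-\gamma\sqrt\ell}+2e^{-\gamma4^j}\big)\Big)\le Kr\ell,$$

which proves (b).

For (c), let $\eta_t=\Gamma_tM_tU_{\mathbf X_t}$, with $\eta_t=0$ if the run fails before $\mathbf X_t$ is chosen. Condition on $T$ and the history up to $\mathbf X_t$. This determines whether expansion $t$ fails. If it does not, each node of $S(\mathbf X_t)$ has expected mass

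$$\frac{\Gamma_{t+1}M_{t+1}}{|S(\mathbf X_t)|}=\frac{\Gamma_tM_t}{\mu|\mathbf X_t|}$$

under $\eta_{t+1}$. So the conditional mean of $\eta_{t+1}$ is $\eta_tG$ if the expansion succeeds, and zero otherwise. Step 5 preserves conditional means. This gives the pointwise inequality.

Since $\|\eta_tG\|\le2k$, identity (3.1) also gives $1-\mathbb E\|\eta\|\le2k\,\mathbb P(\text{failure})$. By the pointwise inequality, the left side equals the expected norm in (c). Now apply (a). ∎

**LEMMA 3.3 (Paired SE).** *Algorithm 2.2 makes at most $Kh\ell$ queries in expectation. The measure $q_t(v)=\mathbb P(Y=v\mid T)$ on $\mathcal V_t$ satisfies*

$$\mathbb E\|q_t-U_{\mathcal V_s}G^{t-s}\|\le K\big(he^{-\gamma\ell}+R_s^{-1/2}+\beta\sqrt{h\ell}\big).$$

*Proof.* Call one execution of Steps 3 and 4 a *round*. The state at the start of a round is determined by the coins and the tree down to the current level. Lemma 3.2 therefore applies in every round, and part (b) gives the query bound.

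*Step 1: Correcting the mean.* Consider an ideal algorithm that replaces (2.2) by

$$P_a^*=x_a\Gamma_r\bar M_a-x_{\bar a}(\Gamma_r\bar M_{\bar a}-1)$$

and is otherwise unchanged. Since $|x_1\bar M_1-x_2\bar M_2|\le1/2$, we have $|P_a^*-P_a|\le r\beta$. In particular, $P^*$ is a probability vector. Its Kullback–Leibler divergence from $P$ is at most

$$\frac{(P_1^*-P_1)^2}{P_1P_2}\le10r^2\beta^2 .$$

For each fixed tree, the chain rule bounds the divergence between complete runs by $10h\ell\beta^2$. By Pinsker's inequality, the output laws differ in norm by at most $5\beta\sqrt{h\ell}$. It remains to analyse the ideal algorithm.

*Step 2: One round.* Number the rounds $0,\dots,n-1$. Let $t_i$ be the level after $i$ rounds, and let $\omega_i=x_1U_{\mathbf v_1}+x_2U_{\mathbf v_2}$ at that time, with $\omega_i=0$ after a failure. Put $\bar\omega_i=\mathbb E(\omega_i\mid T)$. Then $\bar\omega_0=U_{\mathcal V_s}$, and $\bar\omega_n$ is the output measure.

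In round $i$, let $\eta_{ab}$ be the measure of Lemma 3.2 for the run from $\mathbf v_{ab}$. Put $\eta_a=(\eta_{a1}+\eta_{a2})/2$ and $\pi_a=\eta_a/\|\eta_a\|$, with $\pi_a=0$ if $\eta_a=0$. If no run fails, then $\|\eta_a\|=\Gamma_r\bar M_a$, and $\omega_{i+1}=\pi_a$ with probability $P_a^*$. Averaging over this choice gives

$$\sum_{a=1}^2\Big(x_a\eta_a-x_{\bar a}(\|\eta_{\bar a}\|-1)\pi_a\Big).\tag{3.5}$$

This expression always has bounded norm. By Lemma 3.2(a), using it also when a run fails introduces an error of expected norm at most $Ke^{-\gamma\ell}$.

For $u\in\mathcal V_{t_i}$, let $W_u$ be $\mu^{-r}$ times the number of descendants of $u$ at distance $r$. For a measure $\zeta$ on $\mathcal V_{t_i}$, write

$$D(\zeta)=\sum_u\zeta(u)(W_u-1).$$

Given $T$ and the state, $\eta_1$ and $\eta_2$ are independent. The conditional mean of $\pi_a$ is a measure $\Pi(\mathbf v_a)$ of norm at most one that depends only on $T$ and $\mathbf v_a$. Up to the errors in Lemma 3.2(c), the conditional means of $\eta_a$ and $\|\eta_a\|-1$ are $U_{\mathbf v_a}G^r$ and $D(U_{\mathbf v_a})$. Thus (3.5) yields

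$$\mathbb E\|\bar\omega_{i+1}-\bar\omega_iG^r\|\le Ke^{-\gamma\ell}+\mathbb E\|F_1\|+\mathbb E\|F_2\|,\tag{3.6}$$

where

$$F_a=\mathbb E\big(\Pi(\mathbf v_a)\,D(x_{\bar a}U_{\mathbf v_{\bar a}})\,\big|\,T\big).$$

The integrand is taken to be zero if an earlier round failed.

*Step 3: The correction averages out.* Suppose $\zeta\ge0$ is determined by the coins and by levels $0,\dots,t_i$. Suppose also that it has total mass at most one and gives each node mass at most $y$. The $W_u$ are then conditionally independent with mean one, so (2.1) gives

$$\mathbb E|D(\zeta)|\le\Big(\kappa\,\mathbb E\sum_u\zeta(u)^2\Big)^{1/2}\le\sqrt{\kappa y}.\tag{3.7}$$

We bound $F_1$; the argument for $F_2$ is the same. If $i=0$, condition on $T$ and $\mathbf v_1$. The conditional mean of $x_2U_{\mathbf v_2}$ is $\frac12U_{\mathcal V_s\setminus\mathbf v_1}$, which gives each node mass at most $1/R_s$. Hence $\mathbb E\|F_1\|\le\sqrt{\kappa/R_s}$.

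If $i\ge1$, mark the quantities of round $i-1$ with primes. That round had depth $\ell$. Summing over its selection gives

$$F_1=\sum_{a=1}^2\mathbb E\big(\Pi(\mathbf w'_{a1})D(\zeta_a)\mid T\big),\qquad \zeta_a=(P_a^*)'\,\frac{M'_{a2}}{2\bar M'_a}\,U_{\mathbf w'_{a2}} .$$

Here $\zeta_a=0$ if any failure occurs up to that round, and $\Pi(\mathbf w'_{a1})=0$ if $\mathbf w'_{a1}$ is undefined. Note that $\|\zeta_a\|\le1$. Also $\zeta_a\le\eta'_{a2}$, because $2\Gamma_\ell\bar M'_a\ge1$.

Condition on $T$ and on all coins through round $i-1$, except those of the run from $\mathbf v'_{a2}$. This fixes $\Pi(\mathbf w'_{a1})$. By Lemma 3.2(c), the conditional mean $\bar\zeta_a$ of $\zeta_a$ is at most $U_{\mathbf v'_{a2}}G^\ell$, so it gives each node mass at most $\mu^{-\ell}$. It does not depend on the tree below level $t_i$. Since $D$ is linear, (3.7) gives

$$\mathbb E\|F_1\|\le\sum_a\mathbb E|D(\bar\zeta_a)|\le2\sqrt\kappa\,\mu^{-\ell/2}.$$

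*Step 4: Adding the errors.* We have

$$\bar\omega_n-\bar\omega_0G^{t-s}=\sum_{i<n}\big(\bar\omega_{i+1}-\bar\omega_iG^{t_{i+1}-t_i}\big)G^{t-t_{i+1}}.$$

The $i$th difference is determined by levels $0,\dots,t_{i+1}$. By (3.1), the last factor leaves its expected norm unchanged. The lemma follows from (3.6), Step 3 and $n\le h$. ∎

*Proof of Theorem 3.1.* Choose $K_1$ so that the term $he^{-\gamma\ell}$ in Lemma 3.3 is at most $\varepsilon/h$.

The process $R_t-(\mu-1)\sum_{i<t}R_i$ is a martingale, and the first level with at least $L$ nodes has at most $kL$ nodes. By optional stopping, Step 1 makes at most $KL$ expected queries.

If Step 1 finds such a level $s-1<h$, then $R_s/R_{s-1}$ has conditional mean $\mu$ and variance at most $\sigma^2/L$. Call the tree *irregular* if the algorithm gives up or (3.2) fails. Since $\beta\le|\hat\mu-\mu|$, Chebyshev's inequality gives

$$\mathbb P(\text{irregular})\le\frac{K\ell^3}{L}\le\frac{K\varepsilon^2\ell^2}{h}\le K\min\{h^{-1/2},\ell^{-1}\}.$$

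One sample never takes more than $Kh\ell^2$ queries, since every budget is at most $32\ell^2$. On regular trees Lemma 3.3 applies. The expected total is therefore at most $K(L+Nh\ell)$. The choice of queries does not depend on $c$, so this bounds the effort.

Now condition on levels $0,\dots,s$ of a regular tree that was not exhausted. Let $\nu^*$ be the sum of the level weights computed with $\mu$ in place of $\hat\mu$. By (2.1),

$$\mathbb E\big|\,|T|/\nu^*-1\big|\le\sqrt{\kappa/L}.\tag{3.8}$$

Mix the measures $U_{\mathcal V_t}$ for $t<s$ and $U_{\mathcal V_s}G^{t-s}$ for $t\ge s$ according to these weights. The result gives mass exactly $1/\nu^*$ to every node of $T$. Let $q(v)=\mathbb P(Y_1=v\mid T)$, and let $U_{\mathcal V}$ be uniform on all nodes. Lemma 3.3, Lemma A.3 and (3.8) show that

$$\mathbb E\|q-U_{\mathcal V}\|\le K\big(\varepsilon/h+L^{-1/2}+\beta\sqrt{h\ell}\big).\tag{3.9}$$

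Average over the first levels. If $\mu$ is supplied, then $\beta=0$. Otherwise the last term contributes at most $K\sigma\sqrt{h\ell/L}\le K\varepsilon A^{-1/2}$. By Markov's inequality, outside a set of trees of the probability stated in the theorem, either the answer is exact or

$$\|q-U_{\mathcal V}\|\le\varepsilon/8\qquad\text{and}\qquad\big|\,|T|/\nu^*-1\big|\le\varepsilon/8.$$

Fix a tree satisfying these inequalities, and any $c:\mathcal V\to[1,2]$. As an estimator of the mean cost, $\bar c$ has bias at most $\varepsilon/4$ and variance at most $1/N\le\varepsilon^2/64$. With probability at least $3/4$, its error is at most $\varepsilon/2$. The mean cost is at least one, so the relative error is also at most $\varepsilon/2$.

If $\mu$ is supplied, then $\hat\nu=\nu^*$ estimates $|T|$ with relative error at most $\varepsilon/7$. Hence $\hat\nu\bar c$ has relative error at most $\varepsilon$. ∎

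## 4. Lower bounds.

The lower bounds rest on two facts.

- A block of depth $\ell$ along the path to a typical node has, on average, a surplus of order $\ell$ successors (Lemma 4.1).
- Observing such a surplus takes order $\ell^2$ queries per block (Lemma 4.2).

A path crosses order $h/\ell$ blocks, which leads to the bound $h\ell$. We can take $\ell$ to be logarithmic before the unobserved parts of the blocks become too large.

Fix integers $s,\ell,m$ with $s+m\ell\le h$. Call the nodes in levels $s,s+\ell,\dots,s+(m-1)\ell$ *heads*. The *block* of a head $u$ consists of $u$ and its descendants at distance less than $\ell$. Blocks are disjoint, and each has at most $k^\ell$ nodes. The *surplus* of the block is

$$Z_u=\sum_{v\text{ in the block of }u}(d(v)-\mu).$$

This sum and all its partial sums have absolute value at most $k^{\ell+1}$. For a node $v$ in level $s+m\ell$ or below, let $u_1(v),\dots,u_m(v)$ be the heads among its ancestors.

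**LEMMA 4.1 (Surplus along a typical path).** *There are independent, identically distributed variables $\tilde Z_1,\dots,\tilde Z_m$, with $|\tilde Z_j|\le k^{\ell+1}$ and $\mathbb E\tilde Z_j=\ell\sigma^2/\mu$, that have the following property. Given levels $0,\dots,s$, for every $w\in\mathcal V_s$ and every function $f$,*

$$\mathbb E\sum_v f(Z_{u_1(v)},\dots,Z_{u_m(v)})=\mu^{m\ell}\,\mathbb Ef(\tilde Z_1,\dots,\tilde Z_m),$$

*where the sum is over the descendants of $w$ in level $s+m\ell$.*

*Proof.* A block at the root has surplus $Z=\sum_{t<\ell}(R_{t+1}-\mu R_t)$. Define the law of $\tilde Z_j$ by $\mathbb P(\tilde Z_j=z)=\mu^{-\ell}\mathbb E(R_\ell\mathbf 1\{Z=z\})$. The identity follows by induction on $m$ from the branching property. For $t<\ell$,

$$\mathbb E\big((R_{t+1}-\mu R_t)R_\ell\big)=\mu^{\ell-t-1}\,\mathbb E\operatorname{Var}(R_{t+1}\mid R_t)=\sigma^2\mu^{\ell-1}.\tag{4.1}$$

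Summing over $t$ gives the mean. ∎

Call an exploration *blind* if its choices depend only on the degrees seen so far and on randomness independent of $T$. We may assume that no query is repeated. Let $\hat Z_u(n)$ be the part of $Z_u$ contributed by the first $n$ queried nodes. Let $Q_n$ be the number of these nodes that lie in blocks.

**LEMMA 4.2 (Observed surplus).** *For a blind exploration, $\sum_u\hat Z_u(n)^2-\sigma^2Q_n$ is a martingale with increments bounded by $3k^{\ell+2}$. In particular, the final values satisfy $\mathbb E\sum_u\hat Z_u^2\le\sigma^2\,\mathbb EQ$.*

*Proof.* A query at a node $v$ in the block of $u$ changes the process by

$$2\hat Z_u(d(v)-\mu)+(d(v)-\mu)^2-\sigma^2 .$$

Given the past, $d(v)$ has law $\mathbf p$, so this increment has mean zero. The stated bound on it is immediate. The number of queries is bounded, so optional stopping applies. ∎

**THEOREM 4.3 (Lower bound for all schemes).** *Let $\delta_0=1/(40(1+\kappa))$. There are $\gamma,h_0>0$ such that, for $h\ge h_0$ and $e^{-\gamma h}\le\varepsilon\le1/120$, every $(\varepsilon,\delta_0)$-scheme for the total or mean cost has effort at least $\gamma\,\varepsilon^{-2}h\ln(h/\varepsilon)$. This holds even if the scheme knows $\mathbf p$ and the costs are restricted to $\{1,2\}$.*

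*Proof.* Let $\phi=\ln\mu/(4\ln k)$, which is less than $1/4$, and assume $\varepsilon\ge\mu^{-\phi h/4}$. Set

$$s=\lfloor\phi h\rfloor,\qquad \ell=\big\lfloor\tfrac14\log_k(h/\varepsilon^2)\big\rfloor .$$

For large $h$ we have $1\le\ell\le h/8$. Let $m$ be the largest odd integer with $m\ell\le h/2$. Then $m\ell\ge h/4$ and $s+m\ell\le3h/4$. Put

$$b=\frac{120\varepsilon}{\sqrt m},\qquad\theta=\frac{b\mu}{\ell\sigma^2}.$$

Then $mb^2\le1$, and $\theta k^{\ell+1}\le K\varepsilon^{1/2}h^{-1/4}\le1/2$ for large $h$.

*Step 1: Two random cost functions.* For $i=0,1$, define an experiment $\mathbb P_i$ as follows. Draw $T$ from its usual law. Given $T$, assign independent signs $\xi_u$ to the heads, with

$$\mathbb P_i(\xi_u=\pm1\mid T)=\frac{1\pm i\theta Z_u}2 .$$

Set $c(v)=2$ if $v$ is in level $s+m\ell$ or below and $\sum_j\xi_{u_j(v)}>0$. Set $c(v)=1$ otherwise. The tree has the same law in both experiments.

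*Step 2: The costs differ.* Let $\Phi(x)$ be the probability that $m$ independent signs with mean $x$ have a positive sum. Condition on levels $0,\dots,s$ and fix $w\in\mathcal V_s$. By Lemma 4.1, the expected number of its descendants in level $s+m\ell$ with a given sign sequence $(y_1,\dots,y_m)$ is

$$\mu^{m\ell}\prod_{j=1}^m\frac{1+ib\,y_j}2 .$$

The subtrees rooted in $\mathcal V_s$ therefore have independent costs with mean $a_i\nu_{h-s}$, where

$$a_i=1+\rho\,\Phi(ib),\qquad\rho=\frac{\mu^{m\ell}\nu_{h-s-m\ell}}{\nu_{h-s}} .$$

For large $h$, $1/2\le\rho\le1$. Lemma A.2 then gives

$$a_1-a_0\ge10\varepsilon.\tag{4.2}$$

Let $\mathcal A=\{R_s\ge\mu^s/2\}$ and $\nu^*=R_s\nu_{h-s}$. By (2.1) and the Paley–Zygmund inequality, $\mathbb P(\mathcal A)\ge\alpha:=1/(4(1+\kappa))$. On $\mathcal A$ we have $\nu^*\ge\mu^h/2$. There are at most $k^s\le\mu^{h/4}$ nodes above level $s$, so they contribute $o(\varepsilon\nu^*)$ to the cost and the size.

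Each subtree cost has second moment at most $4(1+\kappa)\nu_{h-s}^2$. By Chebyshev's inequality, on $\mathcal A$ and outside an event of probability at most $K\mu^{-s}\varepsilon^{-2}=o(1)$,

$$|\operatorname{Cost}(T)/\nu^*-a_i|\le\varepsilon/4,\qquad \big|\,|T|/\nu^*-1\big|\le\varepsilon/4.\tag{4.3}$$

*Step 3: A scheme distinguishes the experiments.* Let $X$ be the output of a scheme for the mean cost, or the output divided by $\nu^*$ of a scheme for the total cost. If (4.3) holds and the scheme is accurate, then $|X-a_i|\le4\varepsilon$. Put $\mathcal B=\mathcal A\cap\{X>a_0+5\varepsilon\}$. By (4.2),

$$\mathbb P_1(\mathcal B)\ge\tfrac34\mathbb P(\mathcal A)-\delta_0-o(1),\qquad \mathbb P_0(\mathcal B)\le\tfrac14\mathbb P(\mathcal A)+\delta_0+o(1).$$

Since $\delta_0=\alpha/10$, for large $h$ we obtain

$$\mathbb P_1(\mathcal B)-\mathbb P_0(\mathcal B)\ge\alpha/4.\tag{4.4}$$

*Step 4: Each query carries little information.* Let the *record* of a run consist of levels $0,\dots,s$, the coins, the degrees of the queried nodes and the signs of the queried heads. All ancestors of a queried node have been queried, so the record determines every cost that was seen. It therefore determines whether $\mathcal B$ occurs. Under $\mathbb P_0$ the signs can be drawn independently of $T$, so the exploration is blind.

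The density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\prod_u(1+\theta\xi_uZ_u)$. Continue the exploration after the scheme stops, until every node has been queried, and consider

$$\Lambda_n=\prod_u\big(1+\theta\xi_u\hat Z_u(n)\big).$$

A query changes at most one factor, by $\theta\xi_u(d(v)-\mu)$. Hence $\Lambda_n$ is a $\mathbb P_0$-martingale, and so is $\sum_u\xi_u\hat Z_u(n)$. The last value of $\Lambda_n$ is the full density. Its value $\Lambda$ when the scheme stops is therefore the likelihood ratio of the record.

Use $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, optional stopping and Lemma 4.2. The Kullback–Leibler divergence between the two laws of the record satisfies

$$-\mathbb E_0\ln\Lambda\le-\theta\,\mathbb E_0\sum_u\xi_u\hat Z_u+\theta^2\,\mathbb E_0\sum_u\hat Z_u^2\le\theta^2\sigma^2\,\mathbb E_0Q .$$

By (4.4) and Pinsker's inequality, the divergence is at least $\alpha^2/8$. Thus

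$$\mathbb E_0Q\ge\frac{\alpha^2}{8\theta^2\sigma^2}=\frac{\alpha^2\sigma^2}{8\cdot120^2\mu^2}\cdot\frac{m\ell^2}{\varepsilon^2}\ge\gamma\,\frac{h\ln(h/\varepsilon)}{\varepsilon^2}.$$

The effort is at least $\mathbb E_0Q$, which completes the proof. ∎

**REMARK 4.1 (Unbiased estimators).** The classical argument of Wolfowitz [19] shows why Algorithm 2.3 gives up unbiasedness. Take unit costs and suppose $\mathbb E(C\mid T)=|T|$ for every tree, as holds for SE. Use a single block, with $s=0$ and $\ell=h$, and let $Z$ be its surplus. The unobserved surplus has conditional mean zero, so (4.1) gives

$$\mathbb E(C\hat Z)=\mathbb E(CZ)=\mathbb E(|T|Z)=\sigma^2\sum_{t\le h}t\mu^{t-1}.$$

By the Cauchy–Schwarz inequality and Lemma 4.2,

$$\mathbb EQ\cdot\frac{\mathbb EC^2}{\nu_h^2}\ge(1-o(1))\frac{\sigma^2}{\mu^2}h^2 .$$

An unbiased estimator with $\mathbb EC^2=O(\nu_h^2)$ therefore needs $\Omega(h^2)$ expected queries.

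**4.1. A hidden set containing almost all nodes.** With fewer than $\gamma h\ln h$ queries, an algorithm almost never sees a typical node at all.

**THEOREM 4.4 (Hidden set).** *There is a set $\mathcal H\subseteq\mathcal V$, determined by $T$, with the following properties.*

1. *Conditionally on $R_h>0$, the probability that $|\mathcal H|\ge(1-e^{-\gamma\sqrt h})|T|$ tends to one as $h\to\infty$.*
2. *For large $h$, every blind exploration with at most*
$$\frac{\sigma^2}{100\,\mu^2\ln k}\,h\ln h$$
*queries has probability at most $e^{-\gamma\sqrt h}$ of querying a node of $\mathcal H$. The probability is over the tree and the coins.*

*Proof.* Take $s=0$, $\ell=\lfloor\frac14\log_kh\rfloor$, $m=\lfloor h/(2\ell)\rfloor$ and $z=m\ell\sigma^2/\mu$. Let $\mathcal H$ consist of the nodes $v$ in level $m\ell$ or below for which

$$\sum_{j=1}^mZ_{u_j(v)}\ge\tfrac34z .$$

Here $z$ is of order $h$ and $|\tilde Z_j|\le kh^{1/4}$. Lemmas 4.1 and A.1 give

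$$\mathbb E|\mathcal V\setminus\mathcal H|\le\nu_{m\ell}+\nu_h\,\mathbb P\Big(\sum_j\tilde Z_j<\tfrac34z\Big)\le K\mu^he^{-\gamma\sqrt h}.$$

For a supercritical process with finite offspring variance, $R_h/\mu^h$ converges almost surely to a limit that is positive on survival [1]. Since $|T|\ge R_h$, Markov's inequality proves part 1, with a smaller $\gamma$.

For part 2, let $n=\lfloor m\ell^2\sigma^2/(8\mu^2)\rfloor$. This is asymptotic to $\sigma^2h\ln h/(64\mu^2\ln k)$, so it exceeds the allowed number of queries for large $h$. The first queried node of $\mathcal H$, if there is one, lies in level $m\ell$.

Suppose that after $i<n$ queries the exploration chooses a node $v$ in that level. Reveal the unqueried nodes in the blocks of $u_1(v),\dots,u_m(v)$ in breadth-first order. Their contributions form a martingale with at most $mk^\ell\le h^{5/4}$ increments, each bounded by $k$. By Lemma A.1, they total at least $z/4$ with probability at most $2e^{-\gamma h^{3/4}}$.

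Outside this event, $v\in\mathcal H$ forces $\sum_j\hat Z_{u_j(v)}(i)\ge z/2$. The Cauchy–Schwarz inequality then gives

$$\sum_u\hat Z_u(i)^2\ge\frac{z^2}{4m}\ge2\sigma^2n .$$

So the martingale of Lemma 4.2 reaches $\sigma^2n$ within $n$ steps. Its increments are bounded by $3k^2h^{1/4}$, and Lemma A.1 bounds the probability of this by $2e^{-\gamma n/\sqrt h}$. The probability of querying $\mathcal H$ is therefore at most $2ne^{-\gamma h^{3/4}}+2e^{-\gamma n/\sqrt h}$, which proves part 2. ∎

An algorithm with this many queries therefore almost always behaves identically on unit costs and on costs that are arbitrarily large throughout $\mathcal H$.

The order $h\ln h$ in Theorem 4.4 cannot be increased. Draw one sample in Algorithm 2.3, with $\mu$ supplied, $\varepsilon=1/2$ and $A=1$, choosing a uniform node if Step 1 exhausts the tree. This takes $O(h\ln h)$ expected queries. By (3.9), the law of the sample is within expected total variation distance $O(h^{-1/2})$ of the uniform law. It therefore hits any set containing almost all nodes with probability tending to one.

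## 5. Concluding remarks.

For a known, bounded, non-constant supercritical offspring law and arbitrary costs in $[1,2]$, the almost sure FPRAS of [17] can be improved to $O(\varepsilon^{-2}h\ln(h/\varepsilon))$ expected queries. In the range of Theorem 2.2, no algorithm improves this by more than a constant factor.

We have not determined that constant. The constants in our algorithm were chosen to shorten the proofs, and we make no claim about performance at practical heights. Our upper bound for the total cost does not cover unknown $\mu$, and both proofs use bounded offspring. A natural next question is whether reaching every set that contains almost all nodes has a sharp threshold on the scale $h\ln h$.

## Appendix.

**LEMMA A.1 (Azuma–Hoeffding maximal inequality [2, 7]).** *Let $I_0,I_1,\dots$ be revealed in sequence. Suppose that $\mathbb E(e^{yI_t}\mid\text{past})\le e^{y^2s_t/2}$ for all real $y$, where $s_t\ge0$ is determined by the past and $\sum_ts_t\le V$ for a constant $V$. Then, for $z>0$,*

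$$\mathbb P\Big(\sup_n\Big|\sum_{t<n}I_t\Big|\ge z\Big)\le2e^{-z^2/(2V)}.$$

*For martingale differences bounded by $B$, one may take $s_t=B^2$.*

*Proof.* The process $\exp\big(\sum_{t<n}(yI_t-y^2s_t/2)\big)$ is a nonnegative supermartingale. Apply the maximal inequality with $y=\pm z/V$. The last statement is Hoeffding's lemma. ∎

**LEMMA A.2 (Majority of biased signs).** *Let $m$ be odd, and let $\Phi(x)$ be the probability that $m$ independent signs with mean $x$ have a positive sum. If $0\le b\le m^{-1/2}$, then $\Phi(b)-\Phi(0)\ge b\sqrt m/6$.*

*Proof.* Write $m=2j+1$. Differentiating the binomial tail gives

$$\Phi'(x)=\frac m2\binom{2j}j4^{-j}(1-x^2)^j .$$

We have $\binom{2j}j4^{-j}\ge(2m)^{-1/2}$. For $0\le x\le b$, we also have $(1-x^2)^j\ge1-jb^2\ge1/2$. Hence $\Phi'(x)\ge\sqrt m/(4\sqrt2)\ge\sqrt m/6$. ∎

**LEMMA A.3 (Level weights).** *Let $h\ge2$, and suppose $0<R_t\le R_s$ for $t<s$. For $x\ge\lambda>1$, let $\psi_x$ be the law on $\{0,\dots,h\}$ with weights $R_t$ for $t<s$ and $R_sx^{t-s}$ for $t\ge s$. Then, for $x,y\ge\lambda$,*

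$$\|\psi_x-\psi_y\|\le K\,|\ln(x/y)|\ln h,$$

*where $K$ depends only on $\lambda$.*

*Proof.* Let $f(t)=h-\max\{t,s\}$, and let $\bar f$ be its mean under $\psi_x$. The derivative of $\psi_x(t)$ with respect to $\ln x$ is $\psi_x(t)(\bar f-f(t))$. The norm of the derivative is therefore at most $2\bar f$.

Comparison with the weight of level $h$ gives $\psi_x(t)\le\lambda^{-f(t)}$. The levels with $f(t)>2\log_\lambda h$ thus contribute at most $2$ to $\bar f$. So $\bar f\le2\log_\lambda h+2$, and integration completes the proof. ∎
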